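\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\hh}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\crad}{\operatorname{crad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wick}[1]{{:}#1{:}}

\title[Quenched Growth and the Liouville--Bergman Process]
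{Quenched Growth of Normal Matrices and the Liouville--Bergman Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In quenched growth, $M$ eigenvalues are added to the frozen spectrum of a
rank-$N$ normal random matrix. For a regular analytic droplet and a potential
$Q$ of polynomial growth, we find the limit of the new eigenvalues that stay
inside the droplet as $M\to\infty$ and $M/N\to0$. It is the determinantal
process of the holomorphic functions that are square integrable for a Liouville
measure with parameter $\gamma=\sqrt2$, weighted by $\Delta Q$. If
$\log\Delta Q$ is harmonic, its averaged law is conformally invariant and its
mean intensity is exactly twice the Bergman kernel. The proof rests on a
theorem valid for all $0<\gamma<2$: on an analytic Jordan domain, polynomials
are dense in the Bergman space of the Liouville measure, whose mean density of
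states is $1+\gamma^2/2$ times the Bergman kernel. At fixed old spectrum, the
linear statistics of the batch split into a Gaussian boundary term and an
independent statistic of the interior process. For the Ginibre weight, and for
$M$ outside a sparse exceptional subset of $[1,N^{13/20}]$, we also prove that
the conditional mean screens the old spectrum perfectly, and we obtain the full
limiting law of the angular Fourier modes.
\end{abstract}

\maketitle

\section{Introduction}

When the rank of a normal random matrix is raised at fixed weight, its spectral
droplet expands by Laplacian growth \cite{ABWZ,HM}. Alekseev \cite{Ale}
proposed a version of this growth in which the past is not resampled. One
freezes $N$ eigenvalues and draws a batch of $M$ new ones from the Coulomb gas
in their field. He proved that for $\log N\ll M\ll N$ the batch follows harmonic
measure to leading order. Equilibrium growth has the same leading term, so the
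effect of freezing must be sought at the next order.

The simulations in \cite{Ale} show two such effects. About seven new
eigenvalues lie well inside the old droplet, whatever the batch size. Also, the
low angular Fourier modes have about twice the variance that they have in the
circular unitary ensemble (CUE). The limiting law of the angular fluctuations
was left open there.

We identify a limiting object that accounts for effects of both kinds. Given a
Liouville measure with parameter $\gamma$, take the determinantal process of
the projection onto its square-integrable holomorphic functions. We call this
the \emph{Liouville--Bergman process}. On analytic Jordan domains its averaged
law is conformally invariant, and its mean intensity is $1+\gamma^2/2$ times
the Bergman kernel (Theorem~\ref{thm:LB}).

Our main result concerns regular analytic droplets, potentials of polynomial
growth, and all batch sizes
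\[
 1\ll M\ll N.
\]
The new eigenvalues inside the droplet converge to the Liouville--Bergman
process with $\gamma=\sqrt2$, with the measure weighted by $\Delta Q$
(Theorem~\ref{thm:interior}). The weight has no effect when $\log\Delta Q$ is
harmonic, as in classical Laplacian growth. In that case the frozen disorder
exactly doubles the interior density predicted by the mean field. We also find
the limit law of linear statistics at fixed old spectrum, which includes the
projected angular statistics of \cite{Ale} (Theorem~\ref{thm:fluct}).

For the Ginibre weight we determine the conditional mean as well
(Theorem~\ref{thm:angles}). The angular modes then converge to a sum of three
independent terms: a CUE Gaussian, the negative of the old boundary
fluctuation, and a statistic of the Liouville--Bergman process. This last
theorem, unlike the others, excludes some batch sizes. At most $Cx^{3/4}$ of
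the sizes up to $x$ are excluded, and none above $N^{13/20}$.

Earlier work describes the frozen field. Its Gaussian fluctuations were found
by Rider and Vir\'ag \cite{RV} and by Ameur, Hedenmalm, and Makarov \cite{AHM}.
Bourgade, Dubach, Hartung, and Keles \cite{BDHK} proved that the characteristic
polynomial converges to multiplicative chaos. We use their convergence theorem
and their moment asymptotics. Weak convergence of the weight identifies the
limit of a batch of fixed size. To let $M$ grow with $N$, we prove a bound on
point evaluations that is uniform in the degree, and we prove that polynomials
are dense in the limiting Bergman space.

The unweighted Bergman process is the zero set of a Gaussian power series
\cite{PV}. Butez, Garc\'ia-Zelada, Nishry, and Wennman \cite{BGNW} obtained it
as the limit of outliers in an uncharged region with a deterministic
background. We follow them in comparing kernels through their extremal
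property. Orthogonal polynomials for chaos measures on the circle were studied
by Chhaibi and Najnudel \cite{CN}.

Several other tools are borrowed. We compute the intensity from Ward's
equation, in the form used by Ameur, Kang, and Makarov \cite{AKM}. The Gaussian
term is obtained by exponential tilting \cite{Joh} and ratio asymptotics,
in the spirit of \cite{BD,Sim}. The conditional mean is controlled by the
Ginibre Poincar\'e inequality of Suzuki \cite{Suz} and Chafa\"i \cite{Cha}.

Section~\ref{sec:model} introduces the batch and the limiting process, and
Section~\ref{sec:results} states the limit laws. Section~\ref{sec:tools}
contains deterministic facts about polynomial ensembles. The theorems are
proved in Sections~\ref{sec:LB}--\ref{sec:ginibre}, and
Section~\ref{sec:conclusion} lists what remains open.

\section{The quenched batch and the Liouville--Bergman process}\label{sec:model}

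We write $dA=\pi^{-1}dx\,dy$ and $\Delta=\partial\bar\partial$. Throughout,
$\Omega$ is the interior of an analytic Jordan curve $\Gamma$,
$D=\Omega\cup\Gamma$, and $d(z)=\dist(z,\Gamma)$. Let $\varphi(z)=z/r+O(1)$,
$r>0$, be the exterior conformal map, $\omega$ the harmonic measure from
infinity, and $\crad(z)$ the conformal radius of $\Omega$ at $z$. The diagonal
of the Bergman kernel of $\Omega$ relative to $dA$ is $\crad^{-2}$. For small
dyadic $\eps$ we use the cutoffs $\chi_\eps=\mathbf 1_\Omega\,\chi(d/\eps)$,
where $\chi$ is smooth, vanishes on $[0,1/2]$, and equals one on $[1,\infty)$.

\subsection{Quenched growth}
The \emph{polynomial ensemble} of rank $M$ for a measure $\mu$ is the
configuration $Z=\{z_1,\dots,z_M\}$ with law proportional to
$\prod_{a<b}|z_a-z_b|^2\prod_a d\mu(z_a)$. It is determinantal with kernel
$K(z,w)=\sum_{n<M}\phi_n(z)\overline{\phi_n(w)}$, where $\phi_n$ are the
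orthonormal polynomials of $\mu$ with positive leading coefficients
\cite{HKPV}. We put
\[
 Z(f)=\sum_af(z_a),\qquad I(dz)=K(z,z)\,\mu(dz),\qquad Z^\circ(f)=Z(f)-I(f).
\]

Let $Q\in C^2(\CC)$ satisfy $\liminf_{z\to\infty}Q(z)/\log|z|>1$. We assume that
its droplet is a set $D$ as above, that $D$ is the full coincidence set of the
obstacle problem, and that $Q$ is real analytic with $\Delta Q>0$ near $D$.
These are the regular analytic assumptions of \cite{Ale}. In order to apply
\cite{BDHK}, we also assume that $Q$ and $\nabla Q$ grow at most polynomially.
The equilibrium measure is $\mu_{\rm eq}=2\Delta Q\,\mathbf 1_D\,dA$.

The frozen spectrum $Y=\{y_1,\dots,y_N\}$ is the polynomial ensemble of rank
$N$ for $d\lambda_N=e^{-2NQ}dA$. Given $Y$, the \emph{quenched batch} $Z$ is
the polynomial ensemble of rank $M$ for
\[
 \mu_N=c_N|q_Y|^2\lambda_N,\qquad q_Y(z)=\prod_{i=1}^N(z-y_i);
\]
see \cite[Proposition~2.2]{Ale}. The deterministic constant $c_N$ is fixed by
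$\E\mu_N(\CC)=1$. Then $\E\mu_N$ is the normalized one-point measure of rank
$N+1$ \cite[Section~4.2]{Ale}, so it converges weakly to $\mu_{\rm eq}$. We
write $I_N$ for the conditional intensity of the batch.

\subsection{The limiting process}
Call a finite measure $\mu$ on $\Omega$ \emph{admissible} if it has full
support and point evaluations are locally uniformly bounded on the space
$A^2(\mu)$ of holomorphic functions in $L^2(\mu)$. This space is then closed and
has a reproducing kernel $K_\mu$. Let $\cB_\mu$ be the corresponding
determinantal process and $I_\mu=K_\mu(z,z)\mu$ its intensity. If $F$ is
holomorphic and has no zeros, then
\begin{equation}\label{eq:gauge}
 K_{|F|^2\mu}(z,w)=\frac{K_\mu(z,w)}{F(z)\overline{F(w)}},\qquad
 \text{so that $\cB_{|F|^2\mu}$ and $\cB_\mu$ have the same law.}
\end{equation}

Let $X$ be the centered Gaussian field on $\Omega$ with covariance
$\log(r/|z-w|)$. It has the Markov decomposition $X=X_0+\hh$, where $X_0$ is the
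Dirichlet free field and $\hh$ is an independent harmonic function with
$\Var\hh(z)=\log(r/\crad(z))$. For $0<\gamma<2$ define
\[
 m_\gamma=(\crad/r)^{\gamma^2/2}\,\wick{e^{\gamma X_0}}\,dA,\qquad
 \nu_\gamma=\wick{e^{\gamma X}}\,dA=e^{\gamma\hh}m_\gamma .
\]
The colons denote Gaussian multiplicative chaos normalized to have mean one
\cite{RhV}. Up to a constant, $m_\gamma$ is the Liouville measure of \cite{DS}.
The Liouville--Bergman process is $\cB_{m_\gamma}$.

\begin{theorem}[The Bergman space of the Liouville measure]\label{thm:LB}
Let $\Omega$ be an analytic Jordan domain and $0<\gamma<2$. Almost surely,
$m_\gamma$ and $\nu_\gamma$ are admissible, and polynomials are dense in
$A^2(m_\gamma)$ and in $A^2(\nu_\gamma)$. The averaged law of
$\cB_{m_\gamma}$ is preserved by conformal maps between such domains, and
\begin{equation}\label{eq:intensity}
 \E I_{m_\gamma}=\Bigl(1+\frac{\gamma^2}{2}\Bigr)\frac{dA}{\crad^2}.
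\end{equation}
\end{theorem}

\section{Limit laws for one batch}\label{sec:results}

In this section
\begin{equation}\label{eq:regime}
 M=M_N\to\infty,\qquad M/N\to0,\qquad \mu=2\Delta Q\,\nu_{\sqrt2},\qquad
 \cB=\cB_\mu .
\end{equation}
By \eqref{eq:gauge}, $\cB$ is also the process of $\Delta Q\,m_{\sqrt2}$, and it
is independent of $\hh$. We say that $U_N$ \emph{converges conditionally} to
$U$ if the pair of random measures $(\mu_N,\operatorname{Law}(U_N\mid Y))$
converges in distribution to $(\mu,\operatorname{Law}(U\mid X))$. This implies
convergence of the averaged laws. Configurations in $\Omega$ carry the vague
topology.

\begin{theorem}[Interior limit of quenched growth]\label{thm:interior}
Let $Q$ satisfy the assumptions of Section~\ref{sec:model}, and assume
\eqref{eq:regime}. Then $Z\cap\Omega$ converges conditionally to $\cB$, and
$\E Z(g)\to\E I_\mu(g)$ for every $g\in C_c(\Omega)$. If $\log\Delta Q$ is
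harmonic in $\Omega$, then $\cB$ is the Liouville--Bergman process with
$\gamma=\sqrt2$, and
\[
 \E\sum_{a=1}^Mg(z_a)\longrightarrow2\int_\Omega\frac{g\,dA}{\crad^2}.
\]
\end{theorem}

The next theorem allows test functions that do not vanish near the boundary.
Let $f^H$ be the bounded harmonic extension of $f|_\Gamma$ to both sides of
$\Gamma$, and put $\sigma_f^2=\int_\CC|\partial f^H|^2dA$.

\begin{theorem}[Fluctuations at fixed old spectrum]\label{thm:fluct}
Let $Q$ satisfy the assumptions of Section~\ref{sec:model}, and assume
\eqref{eq:regime}. Let $f$ be a bounded real Borel function that is continuous
almost everywhere and $C^2$ near $\Gamma$. Almost surely the limit
\[
 \cB^\circ(f-f^H)=\lim_{\eps\to0}(\cB-I_\mu)\bigl(\chi_\eps(f-f^H)\bigr)
\]
exists in $L^2$ given $X$. The pair $(Z\cap\Omega,\,Z(f)-\E[Z(f)\mid Y])$
converges conditionally to
\[
 \bigl(\cB,\ \sigma_f\,\mathcal N+\cB^\circ(f-f^H)\bigr),
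\]
where $\mathcal N$ is standard normal and independent of $(X,\cB)$.
\end{theorem}

Smooth functions of the closest boundary point, which are the angular
statistics of \cite{Ale}, satisfy these hypotheses. For the Ginibre weight we
can remove the random centering.

\begin{theorem}[Screening and the angular law]\label{thm:angles}
Let $Q=|z|^2/2$. There are deterministic sets of integers
$\mathcal E_N\subset[1,N^{13/20}]$, with $\#(\mathcal E_N\cap[1,x])\le Cx^{3/4}$
for all $x$ and $N$, such that the following holds whenever $M\to\infty$,
$M/N\to0$, and $M\notin\mathcal E_N$. For each $k\ge1$,
\begin{equation}\label{eq:screening}
 \E\Bigl[\sum_az_a^k\Bigm|Y\Bigr]+\sum_iy_i^k\longrightarrow0
 \quad\text{in probability}.
\end{equation}
Moreover, jointly in distribution for finitely many $k\ge1$,
\begin{equation}\label{eq:angles}
 \sum_ae^{ik\arg z_a}\longrightarrow\sqrt k\,\xi_k-\sqrt k\,\eta_k+S_k,
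 \qquad \sum_iy_i^k\longrightarrow\sqrt k\,\eta_k .
\end{equation}
Here $\xi_k,\eta_k$ are independent standard complex Gaussians, independent
of the Liouville--Bergman process $\cB$ in $\DD$, and $S_k$ is the $L^2$ limit
\[
 S_k=\lim_{\eps\to0}\cB(\chi_\eps f_k),\qquad
 f_k(z)=e^{ik\arg z}\,(1-|z|^k).
\]
\end{theorem}

The left side of \eqref{eq:screening} is the finite-rank remainder of
\cite[Proposition~5.2]{Ale}. Thus, in the setting of the theorem, the
conditional mean of $M^{-1}\sum_az_a^k$ has exact order $M^{-1}$ in
probability. The first limit in \eqref{eq:angles} has variance
$2k+\E|S_k|^2>2k$, while the CUE value is $k$.

\begin{remark}[Comparison with the simulations]
In the unit disk, Theorem~\ref{thm:interior} gives about $8.5$ points at depth
greater than $0.1$, and the flat weight gives about $4.3$. The counts reported
in \cite{Ale} lie between $6.5$ and $7.9$, and the structure factor reported
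there is $2.19$ times that of CUE. Those data concern a three-fold droplet with
a hard wall and finite $M$, so the comparison is only indicative.
\end{remark}

\section{Polynomial ensembles with a rough weight}\label{sec:tools}

All measures in this section are deterministic and finite, and their supports
are infinite subsets of a fixed compact set.

\subsection{A variance bound}
The first lemma needs no regularity of the weight. It is related to the trace
inequality of Berger and Shaw \cite{BS}.

\begin{lemma}\label{lem:var}
With $C$ independent of the measure and the rank,
$\Var Z(f)\le C\operatorname{Lip}(f)^2$. If on the support of the measure $f$
is $1$-Lipschitz, $|f|\le\eps$, and $f=0$ where $d>\eps$, then
$\Var Z(f)\le C\eps^{2/3}$.
\end{lemma}

\begin{proof}
The kernel $(1+z\bar w)K(z,w)(1+|z|^2)^{-1/2}(1+|w|^2)^{-1/2}$ defines a
positive operator of trace $M$ and rank at most $M+1$. Its squared
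Hilbert--Schmidt norm is therefore at least $M^2/(M+1)$. Since
$|1+z\bar w|^2+|z-w|^2=(1+|z|^2)(1+|w|^2)$ and $\iint|K|^2d\mu\,d\mu=M$,
\[
 \iint\frac{|z-w|^2|K(z,w)|^2}{(1+|z|^2)(1+|w|^2)}\,d\mu(z)d\mu(w)\le1 .
\]
After an affine change of variable, this shows that the measure
$|z-w|^2|K|^2\mu\otimes\mu$ gives mass at most $4t^2$ to $B\times B$, for every
disk $B$ of radius $t$. Now use
$\Var Z(f)=\frac12\iint|f(z)-f(w)|^2|K|^2d\mu\,d\mu$. The first claim follows
by taking one large disk. In the second, let $t=\eps^{2/3}$. Pairs with
$|z-w|>t$ contribute at most $C\eps^2/t^2$. Each remaining pair that
contributes lies in one of $C/t$ disks of radius $4t$ centered on $\Gamma$, so
these pairs contribute at most $Ct$.
\end{proof}

\subsection{Limits of kernels and Ward's equation}

\begin{lemma}\label{lem:kernel}
Let $\mu_n\to\mu$ vaguely in $\Omega$, with $\mu$ admissible, and let $K_n$ be
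polynomial kernels of $\mu_n$. Suppose that $K_n(w,w)$ is bounded on each
compact subset of $\Omega$, uniformly for large $n$, and that
$\liminf K_n(w,w)\ge K_\mu(w,w)$ on a dense set. Then $K_n\to K_\mu$ locally
uniformly.
\end{lemma}

\begin{proof}
Let $K$ be a subsequential limit, given by Montel's theorem, and let
$k=K(\cdot,w)$. The reproducing property and vague convergence give
$\|k\|_\mu^2\le k(w)$. Hence
$\|k-K_\mu(\cdot,w)\|_\mu^2=\|k\|_\mu^2-2k(w)+K_\mu(w,w)\le K_\mu(w,w)-k(w)\le0$.
\end{proof}

For a reproducing kernel $K$ in $L^2(\mu)$, define the Berezin probability
measure and its Cauchy transform by
\[
 B_y(dz)=\frac{|K(z,y)|^2}{K(y,y)}\,\mu(dz),\qquad
 \mathcal C(y)=\int\frac{B_y(dz)}{y-z}.
\]
For smooth $u$ that vanishes at infinity and has
$\bar\partial u\in C_c^\infty(\Omega)$, put
\[
 \cT(u)=\int\bigl(\Delta u(y)\log K(y,y)-\bar\partial u(y)\,\mathcal C(y)\bigr)dA(y).
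\]
We write $\cT_\mu$ when $K=K_\mu$.

\begin{lemma}[Ward's equation]\label{lem:ward}
For a polynomial ensemble, $I(u)=\cT(u)$. Suppose that $\mu_n\to\mu$ vaguely in
$\Omega$, with $\mu$ admissible, and that polynomial kernels of $\mu_n$ converge
locally uniformly to the kernel $K$ of a closed subspace of $A^2(\mu)$
containing $1$. Then $\cT_n(u)\to\cT(u)$. In particular, $I(u)=\cT(u)$ holds for
$K$ when $u\in C_c^\infty(\Omega)$.
\end{lemma}

\begin{proof}
For a polynomial ensemble, $K(y,y)$ is a constant times the integral of
$\prod_{a<M}|y-z_a|^2$ against the ensemble of rank $M-1$. Thus
$\partial\log K(y,y)$ is the mean of $\sum_a(y-z_a)^{-1}$ under the reduced
Palm measure at $y$, whose intensity is $I-B_y$. This gives
\[
 \int\frac{I(dz)}{y-z}=\partial\log K(y,y)+\mathcal C(y)
 \quad\text{for almost every }y .
\]
Insert $u(z)=\int\bar\partial u(y)(z-y)^{-1}dA(y)$ and integrate by parts to
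obtain $I(u)=\cT(u)$.

The logarithmic term of $\cT_n$ converges. In the other term, insert a cutoff
$\zeta(z)\in C_c(\Omega)$, $0\le\zeta\le1$, equal to one on a fixed neighborhood
of the support of $\bar\partial u$. The part with $\zeta$ converges, because the
$y$-integral converges uniformly on the support of $\zeta$ to a continuous
function. The part with $1-\zeta$ is at most
$C\int|\bar\partial u|(1-B^n_y(\zeta))\,dA$. Its limit tends to zero as
$\zeta\uparrow1$, since $B_y(\Omega)=1$.
\end{proof}

\subsection{The highest orbitals}
Call a sequence $(\mu_N)$ \emph{regular with limit $\mu$} if
\begin{enumerate}
\item $\mu_N$ is supported within distance $o(1)$ of $D$, and $\mu_N\to\mu$
weakly;
\item $\mu$ is an admissible measure on $\Omega$, and polynomials are dense in
$A^2(\mu)$;
\item for each compact $E\subset\Omega$, $\sup_E|p|\le C_E\|p\|_{\mu_N}$ for all
polynomials $p$ and all large $N$.
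\end{enumerate}
Multiplication by a fixed positive continuous function preserves regularity.
We write $\hat v_k=\int v\varphi^{-k}d\omega$, and covariances are taken
bilinear.

\begin{proposition}\label{prop:regular}
Let $(\mu_N)$ be regular and $M\to\infty$. Then the kernels of rank $M$ converge
locally uniformly to $K_\mu$. For bounded $v$ that is continuous near $\Gamma$,
fixed $i,j\in\mathbb Z$, and a polynomial $p$,
\begin{equation}\label{eq:top}
 \langle v\phi_{M+i},\phi_{M+j}\rangle\to\hat v_{j-i},\qquad
 \Cov(Z(p),Z(v))\to\sum_{k\ge1}k\,\hat p_k\hat v_{-k}.
\end{equation}
In particular, $\Var Z(u)\to\sigma_u^2$ for every real harmonic polynomial $u$.
\end{proposition}

\begin{proof}
For a fixed polynomial $p$ we have
$\liminf K(w,w)\ge|p(w)|^2/\|p\|_\mu^2$. Density and Lemma~\ref{lem:kernel}
give the first claim. Applying it to consecutive ranks shows that $\phi_n\to0$
locally uniformly in $\Omega$ whenever $n-M$ is fixed. Hence
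$|\phi_n|^2\mu_N$ concentrates on $\Gamma$.

Fix $\theta_1<\theta_2<\theta_3<1$ so close to $1$ that $\varphi$ continues
conformally past $\{|\varphi|=\theta_1\}$, and let $U=\{|\varphi|>\theta_2\}$.
For $k\in\mathbb Z$ let $P$ be the polynomial part of $\varphi^k\phi_n$ at
infinity. The difference $P-\mathbf 1_U\varphi^k\phi_n$ is the Cauchy integral of
$\varphi^k\phi_n$ over $\{|\varphi|=\theta_1\}$ at points of $U$, and over
$\{|\varphi|=\theta_3\}$ at the other points. It therefore tends to zero
uniformly, and $\|P\|\to1$.

Let $\kappa_n$ be the leading coefficient of $\phi_n$. Then
$r^{-k}\kappa_n/\kappa_{n+k}=\langle P,\phi_{n+k}\rangle\le1+o(1)$. Replacing
$(n,k)$ by $(n+k,-k)$ gives the same bound for the reciprocal. So
$\langle P,\phi_{n+k}\rangle\to1$, and
$\|\mathbf 1_U\varphi^k\phi_n-\phi_{n+k}\|\to0$. The first limit in
\eqref{eq:top} follows, since the powers of $\varphi$ span a dense subspace of
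$C(\Gamma)$. The second follows from
\begin{equation}\label{eq:cov}
 \Cov(Z(p),Z(v))=\sum_{n<M\le l}\langle p\phi_n,\phi_l\rangle
 \langle v\phi_l,\phi_n\rangle,
\end{equation}
in which only terms with $l-n\le\deg p$ occur.

For $u=p+\bar p$ the variance tends to
$2\sum_{k\ge1}k(|\hat p_k|^2+\re\hat p_k\hat p_{-k})$. This is the sum of the
exterior part $\sum_{k\ge1}k|\hat p_k+\overline{\hat p_{-k}}|^2$ of
$\sigma_u^2$ and its interior part
$\int_\Omega|p'|^2dA=\sum_{k\ge1}k(|\hat p_k|^2-|\hat p_{-k}|^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:LB}}\label{sec:LB}

The full Bergman space and the closure of the polynomials both satisfy Ward's
equation, and both are M\"obius covariant. We show that these two properties
determine the mean intensity. The two spaces must then coincide. Write
$m=m_\gamma$.

\subsection{Point evaluations}\label{sec:bpe}
Let $U\Subset\Omega$ be a disk and $p\ge1$. The standard negative moment and
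scaling estimates for chaos measures \cite{RhV} give
$\E\,m(B)^{-p}\le C_pt^{-C_p}$ for disks $B\subset U$ of radius $t\le1$. Summing
over dyadic grids, we find $A=A(p)$ such that $\Lambda=\sup_Bt^A/m(B)$ has a
finite $p$th moment.

Let $f$ be holomorphic in $\Omega$. Choose $z_0\in U$ maximizing
$\dist(z,\partial U)^A|f(z)|^2$, and put $t=\dist(z_0,\partial U)$. Then
$|f|^2\le2^A|f(z_0)|^2$ on $B(z_0,t/2)$. By Cauchy's estimate,
$|f|\ge|f(z_0)|/2$ on $B(z_0,c_At)$. Integration over this disk gives
\begin{equation}\label{eq:localbpe}
 \sup_{z\in U}\dist(z,\partial U)^A|f(z)|^2\le C\Lambda\int_U|f|^2dm .
\end{equation}
Thus $m$ is admissible, and so is $\nu_\gamma$, because $\hh$ is locally
bounded. For compact $E\subset\Omega$, the variable $\sup_EK_m(z,z)$ has all
moments. Since $m(E)$ has a moment of order greater than one,
$\E I_m(E)<\infty$.

\subsection{Conformal covariance}
Put $\alpha=2+\gamma^2/2$. If $\Phi\colon\DD\to\Omega$ is conformal, the
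pullback of $m$ is a constant times $|\Phi'|^\alpha m'$, where $m'$ is built
from the free field $X_0\circ\Phi$ in $\DD$ \cite{DS}. Up to a constant,
$f\mapsto(f\circ\Phi)(\Phi')^{\alpha/2}$ is therefore a unitary map from
$A^2(m)$ to $A^2(m')$. This proves conformal invariance. Since $\Phi$ continues
conformally across the circle, Runge's theorem shows that this map also
identifies the closures of the polynomials. In the next step we may thus take
$\Omega=\DD$.

\subsection{The mean intensity}
Let $K$ be either $K_m$ or the kernel of the closure of the polynomials. Both
are limits as in Lemma~\ref{lem:ward}. For the second, keep the measure $m$ and
let the rank grow. For the first, restrict $m$ to $\{|z|<1-1/n\}$, fix a dense
sequence $(w_j)$, and take the rank so large that each $K_m(\cdot,w_j)$,
$j\le n$, is within $1/n$ of its Taylor polynomial on this disk. Then
Lemma~\ref{lem:kernel} applies, by \eqref{eq:localbpe}. In both cases, as
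distributions,
\begin{equation}\label{eq:wardlimit}
 K(y,y)\,m=\bigl(\Delta\log K(y,y)+\bar\partial\mathcal C(y)\bigr)dA .
\end{equation}
We may take expectations. Indeed, $1/m(\DD)\le K(y,y)\le K_m(y,y)$, and $B_y$ is
a probability measure bounded by $I_m$. So $\E|\log K(y,y)|$ and
$\E\int|y-z|^{-1}B_y(dz)$ are locally integrable.

Let $\Phi$ be an automorphism of $\DD$. By covariance,
$|\Phi'(y)|^\alpha K(\Phi(y),\Phi(y))$ has the law of $K(y,y)$, and
$B_{\Phi(y)}$ has the law of $\Phi_*B_y$. The first fact gives
\[
 \E\log K(y,y)=\text{const}-\alpha\log(1-|y|^2).
\]
The second, together with the identity
\[
 \frac{\Phi'(y)}{\Phi(y)-\Phi(z)}=\frac1{y-z}+\frac{\Phi''(y)}{2\Phi'(y)},
\]
shows that $\E\mathcal C$ exists everywhere and satisfies
$\Phi'(y)\,\E\mathcal C(\Phi(y))=\E\mathcal C(y)+\Phi''(y)/(2\Phi'(y))$.
Rotations give $\E\mathcal C(0)=0$. The map $\Phi(z)=(z+y)/(1+\bar yz)$ then
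gives
\[
 \E\mathcal C(y)=-\frac{\bar y}{1-|y|^2}.
\]
Hence the mean of \eqref{eq:wardlimit} is $(\alpha-1)(1-|y|^2)^{-2}dA$ for both
kernels. This proves \eqref{eq:intensity}. The two kernels are ordered on the
diagonal, so they agree almost surely, and polynomials are dense in $A^2(m)$.

\subsection{The harmonic factor}
Return to a general $\Omega$. Write $\hh=\re g$ with $g$ holomorphic, and
$F=e^{\gamma g/2}$, so that $\nu_\gamma=|F|^2m$. We must show that the
polynomial multiples of $F$ are dense in $A^2(m)$. Their closure is invariant
under multiplication by polynomials, so it suffices to show that it contains
$1$.

Let $(w_j)$ be dense in $\Omega$, and let
$\hh_n=\E[\hh\mid\hh(w_1),\dots,\hh(w_n)]$. This is a combination of the
functions $\log(r/|\cdot-w_j|)-G_\Omega(\cdot,w_j)$, where $G_\Omega$ is the
Green function. They continue harmonically across $\Gamma$. So
$\hh_n=\re g_n$ with $g_n$ holomorphic near $D$ and $g_n(w_1)=g(w_1)$. By Runge's
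theorem, $F_n=e^{\gamma(g-g_n)/2}$ belongs to the closure in question.

The variances of $\hh-\hh_n$ decrease to zero. Thus $F_n(z)\to1$ in
probability, $\E|F_n(z)|^2\to1$, and $\E|F_n|^2\le(r/\crad)^{\gamma^2/2}$. By
independence and dominated convergence,
\[
 \E\int|F_n-1|^2dm=\int\E|F_n-1|^2\,(\crad/r)^{\gamma^2/2}dA\longrightarrow0 .
\]
A subsequence converges almost surely, which finishes the proof. \qed

\section{Proof of Theorems~\ref{thm:interior} and~\ref{thm:fluct}}\label{sec:general}

The main task is to verify condition (3) in the definition of a regular
sequence. It does not follow from weak convergence, since polynomials of high
degree can resolve the small scales of $\mu_N$.

\subsection{Moments of the frozen field}
Let $\rho(z)=|q_Y(z)|^2/\E|q_Y(z)|^2$. For a smooth real function $f$, let $f^D$
equal $f$ on $D$ and its bounded harmonic extension outside. Put
\[
 \cL(f)=\sum_if(y_i)-N\mu_{\rm eq}(f)
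 -\frac12\int\bigl(\mathbf 1_D+(\log\Delta Q)^D\bigr)\Delta f\,dA .
\]
Here test functions are cut off smoothly outside a fixed large disk, which
contains $Y$ except with exponentially small probability. Let $\ell_{z,t}$ be
the convolution of $\log|z-\cdot|^2$ with a smooth radial probability density at
scale $t$, supported in $B(0,t)$, and put $L_t(z)=\cL(\ell_{z,t})$.

We use the following cases of \cite[Theorem~1.2]{BDHK}. Fix a sufficiently
small $\kappa>0$ and a dyadic $t_N\in(N^{-1/2+\kappa},2N^{-1/2+\kappa}]$. Let $f$
be fixed, or a combination with bounded coefficients of at most three functions
$\ell_{z,t}$ with $z\in\Omega$ and $t_N\le t\le d(z)$. Let $j\le2$, and let the
points $w_1,\dots,w_j\in\Omega$ be at distance at least $t_N$ from $\Gamma$ and
from each other. Then, uniformly,
\begin{equation}\label{eq:FH}
 \E\Bigl[e^{\cL(f)}\prod_{a\le j}\rho(w_a)\Bigr]
 =\bigl(1+O(N^{-\kappa/10})\bigr)\,
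 e^{\frac12\int|\partial f^D|^2dA+\sum_a(\omega(f)-f(w_a))}
 \prod_{a<b}\frac{r^2}{|w_a-w_b|^2}.
\end{equation}
For $w_1=w_2$ the formula holds up to a bounded factor, with the last product
replaced by $N$. Also, for $z\in\Omega$ with $d(z)\ge t_N$,
\begin{equation}\label{eq:first}
 \E|q_Y(z)|^2=(C+o(1))\sqrt N\,\Delta Q(z)
 \exp\Bigl(N\int\log|z-w|^2d\mu_{\rm eq}(w)\Bigr).
\end{equation}
In words, \eqref{eq:FH} computes moments as if $L_t$ were the mollification of
$\sqrt2X$ and $\rho$ were $\wick{e^{\sqrt2X}}$. The covariance of $L_t(z)$ and
$L_{t'}(w)$ in this calculation is $-2\log\max(t,t',|z-w|)+O(1)$.

By \eqref{eq:first}, $\mu_N=(2+o(1))\Delta Q\,\rho\,dA$ uniformly on
$\Omega\cap\{d\ge t_N\}$. By \cite[Theorem~1.8]{BDHK}, $\rho\,dA\to\nu_{\sqrt2}$
in distribution on $\Omega$. Since $\E\mu_N\to\mu_{\rm eq}$, no mass remains on
or outside $\Gamma$. Hence $\mu_N\to\mu$ in distribution for the weak topology.

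\subsection{Masses of small disks}
We use a truncated second moment, as in \cite{Ber}. For dyadic
$s\in[t_N,1/2]$ and $z\in\Omega$ with $d(z)\ge s$, let $G_s(z)$ be the indicator
that $L_t(z)\le3\log(1/t)$ for all dyadic $t\in[t_N,s]$. We claim that, over
such points,
\begin{equation}\label{eq:trunc}
 \E[\rho(1-G_s)(z)]\le Cs^{1/4},\qquad
 \E\iint_{|z-w|\le s}(\rho G_s)(z)\,(\rho G_s)(w)\,dA\,dA\le Cs^{1/8}.
\end{equation}
By \eqref{eq:FH}, $t^{3/2}\E[\rho(z)e^{L_t(z)/2}]\le Ct^{1/4}$, and summation
over $t$ gives the first bound. For the second, use
$G_s(z)\le t^{-3/2}e^{-L_t(z)/2}$. If $t_N\le t/2<|z-w|\le t$, the expected
integrand is at most $Ct^{-2}t^{1/4}$, so this scale contributes $Ct^{1/4}$. If
$|z-w|\le t_N$, the Cauchy--Schwarz inequality and the case $w_1=w_2$ bound the
expected integrand by $CNt_N^{1/4}$. These pairs contribute
$CN^{2\kappa}t_N^{1/4}\le Ct_N^{1/8}$. This proves \eqref{eq:trunc}.

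\begin{lemma}\label{lem:ball}
There are $c,c_0>0$ such that $\PP(\mu_N(B(z_0,t))<ct^{20})\le Ct^4$ whenever
$z_0\in\Omega$ and $N^{-c_0}\le t\le\min(1,d(z_0))/2$.
\end{lemma}

\begin{proof}
Put $a=t^6$ and $W=\rho e^{-L_a}/\E[\rho e^{-L_a}]$. By \eqref{eq:FH}, the
denominator is comparable to $a$, and $\E[We^{-L_a}]\le C/a$. By \eqref{eq:FH}
and the mean value property,
\[
 \E W(z)W(w)=1+O(N^{-\kappa/10})\quad\text{if }|z-w|\ge2a,
\]
while $\E W(z)W(w)\le Ca^2/|z-w|^2$ if $t_N\le|z-w|\le2a$. All covariances
involving $L_a$ are $O(\log(1/a))$. So the proof of \eqref{eq:trunc} applies to
$W$, at the cost of a factor $a^{-C}$.

Choose a dyadic $s$ comparable to a large fixed power of $a$, and then take
$c_0$ so small that $s\ge t_N$ and $N^{-\kappa/10}\le t^4$. The average $J$ of
$WG_s$ over $B(z_0,t)$ satisfies
\[
 \E(J-1)^2\le C\bigl(N^{-\kappa/10}+t^{-2}a^2\log(1/s)+t^{-4}a^{-C}s^{1/8}\bigr)
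 \le Ct^4 .
\]
Moreover, $\E[W;\,e^{L_a}<a^2]\le Ca$. Outside an event of probability $Ct^4$,
the average of $W\mathbf 1\{e^{L_a}\ge a^2\}$ is therefore at least $1/4$. Where
$e^{L_a}\ge a^2$ we have $\rho\ge ca^3W$. Thus the disk has mass at least
$ct^2a^3=ct^{20}$.
\end{proof}

\subsection{A bound that is uniform in the degree}
From now on $\delta=N^{-7/20}$.

\begin{proposition}\label{prop:bpe}
There are constants $A,c>0$ and random variables
$\Lambda_N\ge\max(2,\mu_N(\CC))$ with
$\PP(\Lambda_N>T)\le C(T^{-c}+N^{-2})$ such that, for all polynomials $p$,
\begin{equation}\label{eq:bpe}
 |p(z)|^2\le\Lambda_N\,d(z)^{-A}\int_\Omega|p|^2d\mu_N,
 \qquad z\in\Omega,\ d(z)\ge\delta .
\end{equation}
Consequently, for any rank and $C\delta\le t\le1$,
\begin{equation}\label{eq:count}
 I_N(\Omega\cap\{d\ge t\})\le Ct^{-1}\log(\Lambda_N/t).
\end{equation}
\end{proposition}

\begin{proof}
Normalize $p$ so that the integral in \eqref{eq:bpe} is one. We begin with a
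crude bound. By \eqref{eq:FH}, $\E e^{-L_{\delta/2}(z)}\le C/\delta$, and
$L_{\delta/2}$ is $CN^2$-Lipschitz. A union bound over a grid gives
$L_{\delta/2}\ge-C\log N$ on $\Omega\cap\{d\ge\delta\}$, outside an event of
probability $N^{-2}$. By \eqref{eq:first}, the mollification of
$\log(d\mu_N/dA)$ at scale $\delta/2$ is $L_{\delta/2}+O(\log N)$. Jensen's
inequality for the mollifier and the subharmonicity of $\log|p|$ now give
\begin{equation}\label{eq:crude}
 |p|^2\le N^{C_1}\quad\text{on }\Omega\cap\{d\ge\delta\}.
\end{equation}

Let $t_0\ge N^{-c_0}$. Apply Lemma~\ref{lem:ball} to grids at all dyadic scales
between $N^{-c_0}$ and $2t_0$. Outside an event of probability $Ct_0^2$, every
disk $B(z,t)\subset\Omega$ with $CN^{-c_0}\le t\le d(z)/2$ has mass at least
$c\min(t,t_0)^{20}$.

Take $A\ge\max(20,2C_1/c_0)$, and let $z_0$ maximize $d^A|p|^2$ on
$\Omega\cap\{d\ge\delta\}$. If $d(z_0)\le N^{-c_0/2}$, the maximum is at most one
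by \eqref{eq:crude}. Otherwise, as in Section~\ref{sec:bpe},
$|p|\ge|p(z_0)|/2$ on $B(z_0,c_Ad(z_0))$, and the maximum is at most
$Ct_0^{-20}$. Together with \eqref{eq:crude}, this gives the asserted tail for
the best constant in \eqref{eq:bpe}. The tail of $\mu_N(\CC)$ is given by
Markov's inequality.

For \eqref{eq:count}, let $b\colon\Omega\to\DD$ be conformal, so that $1-|b|$ is
comparable to $d$. If $p$ vanishes to order $l$ at $b^{-1}(0)$, then
\eqref{eq:bpe} and the maximum principle for $p/b^l$ give
$|p|^2\le C\Lambda_Nt^{-A}e^{-clt}$ on $\Omega\cap\{d\ge t\}$. The same bound
holds for the diagonal of the kernel of this subspace, which has codimension at
most $l$. So the left side of \eqref{eq:count} is at most
$l+C\Lambda_N^2t^{-A}e^{-clt}$. Choose $l$ of order $t^{-1}\log(\Lambda_N/t)$.
\end{proof}

\subsection{Combining the estimates}\label{sec:combine}
For each fixed neighborhood of $D$, the probability that a new eigenvalue leaves
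it is exponentially small, uniformly in $Y$, provided $M/N\to0$
\cite[Section~4.4]{Ale}. Choose neighborhoods shrinking to $D$ so slowly that
this probability is at most $N^{-2}$, and restrict $\mu_N$ to them. This changes
the conditional law of $Z$, and the conditional means of $Z(f)$ for bounded
$f$, by $o(1)$. Proposition~\ref{prop:bpe} remains valid.

The sequence $\Lambda_N$ is tight. After passing to a subsequence, Skorokhod's
theorem lets us assume that $\mu_N\to\mu$ and that $\Lambda_N$ is bounded, almost
surely. By Theorem~\ref{thm:LB} and Proposition~\ref{prop:bpe}, $(\mu_N)$ is
then regular. It suffices to prove almost sure convergence of the conditional
laws in this coupling.

\begin{proof}[Proof of Theorem~\ref{thm:interior}]
Let $g$ be bounded, compactly supported in $\Omega$, and continuous almost
everywhere. Its discontinuities are almost surely $\mu$-null.
Proposition~\ref{prop:regular} and Hadamard's inequality give convergence of
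the Fredholm series, so
\begin{equation}\label{eq:laplace}
 \E[e^{Z(g)}\mid Y]\to\E[e^{\cB(g)}\mid X].
\end{equation}
The conditional mean and variance of $Z(g)$ converge too. This proves
conditional convergence. By \eqref{eq:count},
$|I_N(g)|\le C\min(N,\log\Lambda_N)$, which is uniformly integrable. So the
averaged means converge. The last assertion follows from \eqref{eq:gauge} and
\eqref{eq:intensity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}]
Let $u$ be a real harmonic polynomial. The second derivative of
$t\mapsto\log\E[e^{tZ^\circ(u)}\mid Y]$ is the variance of $Z(u)$ for the
regular sequence $e^{tu}\mu_N$. It is bounded by Lemma~\ref{lem:var} and tends to
$\sigma_u^2$ by Proposition~\ref{prop:regular}. Apply \eqref{eq:laplace} to
$e^{tu}\mu_N$. Since $u$ is harmonic, \eqref{eq:gauge} shows that the limit does
not depend on $t$. Therefore
\begin{equation}\label{eq:joint}
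 \E[e^{tZ^\circ(u)+Z(g)}\mid Y]\longrightarrow
 e^{t^2\sigma_u^2/2}\,\E[e^{\cB(g)}\mid X].
\end{equation}

Now let $f$ be as in the theorem. Then $f^H\in C^1(D)$. Approximating
$f|_\Gamma$ by real analytic functions and using Runge's theorem, we find $u$
with $\|u-f^H\|_{C^1(D)}\le\eps$. Put $g_\eps=\chi_\eps(f-f^H)$, and let $v$ be a
$C\eps$-Lipschitz extension of $(f^H-u)|_D$. The function $f-u-v-g_\eps$ equals
$(1-\chi_\eps)(f-f^H)$ on $D$. For large $N$ it satisfies the second hypothesis
of Lemma~\ref{lem:var}, up to a constant independent of $\eps$. Hence
\[
 \limsup_N\Var\bigl(Z(f-u-g_\eps)\mid Y\bigr)\le C\eps^{2/3}.
\]
The same lemma, after $N\to\infty$, gives
$\Var(\cB(g_{\eps'}-g_\eps)\mid X)\le C\eps^{2/3}$ for $\eps'<\eps$. So
$\cB^\circ(f-f^H)$ exists. Finally $\sigma_u\to\sigma_f$ as $\eps\to0$, and
\eqref{eq:joint} gives the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:angles}}\label{sec:ginibre}

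Here $Q=|z|^2/2$, $\Omega=\DD$, $m=m_{\sqrt2}$, and $\mu=e^{\sqrt2\hh}m$. Put
$M_0=N^{13/20}=N\delta$ and $R=1+\delta$, and fix $k\ge1$. We show that the left
side of \eqref{eq:screening} has small gradient in $Y$. This requires that the
highest orbitals do not concentrate on small disks, which is where some batch
sizes are excluded.

Until Section~\ref{sec:large} we assume $M\le M_0$. By the gamma tail bound, a
polynomial of degree at most $N+\frac32M_0$ has a fraction $O(e^{-cN^{3/10}})$ of
its $L^2(\lambda_N)$ mass outside $\{|z|\le R\}$, even with an additional weight
$|z|^k$. We may therefore restrict $\mu_N$ to this disk.

\subsection{The exceptional set}
Let $H_n$ be $R^{-2n}$ times the squared norm of the monic orthogonal polynomial
of degree $n$ for $\mu_N$. By minimality of these norms, $H_n$ is nonincreasing.
A monic polynomial of degree $n$ has modulus at least $(1-t)^n$ somewhere on
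$\{|z|=1-t\}$. Using \eqref{eq:bpe} with $t=\frac12n^{-1/2}\ge\delta$, we obtain
$\log(H_0/H_n)\le2\log\Lambda_N+C\sqrt n$ for $1\le n\le3M_0$. Thus
\[
 \beta_n=\E\min\{1,\log(H_n/H_{n+1})\}\quad\text{satisfies}\quad
 \sum_{n\le x}\beta_n\le C\sqrt x,\qquad1\le x\le2M_0 .
\]
Define
\[
 \mathcal E_N=\Bigl\{M\le M_0:\sum_{|n-M|\le M^{1/8}}\beta_n>M^{-1/8}\Bigr\}.
\]
Summation over $M\le x$ gives $\#(\mathcal E_N\cap[1,x])\le Cx^{1/2+1/8+1/8}$, as
required.

\begin{lemma}\label{lem:deloc}
Let $M\le M_0$ be large, $M\notin\mathcal E_N$, and $|n-M|\le k$. Put
$\tau_n=|\phi_n|^2\mu_N$. Then $\E\sup_z\tau_n(B(z,s))\le Cs^c$ for
$N^{-1/2}\le s\le1$.
\end{lemma}

\begin{proof}
Let $L=\lfloor M^{1/8}/2\rfloor$ and $\beta=1-H_{n+L}/H_n$, so that
$\E\beta\le M^{-1/8}$. For $1\le l\le L$, the function $(z/R)^l\phi_n$ has norm
at most one, and its inner product with $\phi_{n+l}$ is
$(H_{n+l}/H_n)^{1/2}\ge(1-\beta)^{1/2}$. Bessel's inequality gives
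\[
 \Bigl|\int(z/R)^l\,d\tau_n\Bigr|\le\sqrt\beta,\qquad
 \int(1-|z/R|^{2l})\,d\tau_n\le\beta .
\]
Hence $|\int e^{il\arg z}d\tau_n|\le2\sqrt\beta$ and
$\tau_n(\{|z|\le1/2\})\le2\beta$. Testing against a Fej\'er kernel of order
$\min(L,1/s)$ gives $\sup_z\tau_n(B(z,s))\le C(s+L^{-1}+\sqrt\beta)$. For any
fixed $C_2$, this proves the claim when $s\ge M^{-C_2}$.

If $N^{-1/2}\le s<M^{-C_2}$ and $C_2\ge2$, then $M\delta\le1$. Apply
\eqref{eq:bpe} on $\{|z|=1-1/M\}$ and the maximum principle to $\phi_n/z^n$
outside this circle. This gives
$\sup_{|z|\le R}|\phi_n|^2\le C\Lambda_NM^A\le C\Lambda_Ns^{-A/C_2}$.

It remains to bound the masses of $\mu_N$. For $s\ge t_N$, the expected mass
outside $\{|z|\le1-s\}$ is at most $Cs$. Inside, split $\rho$ by $G_s$ and use
\eqref{eq:trunc}. This gives $\E\sup_z\mu_N(B(z,s))\le Cs^{1/16}$. By
monotonicity, the bound $Cs^{1/32}$ holds for all $s\ge N^{-1/2}$. Take $C_2$
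large, and use the tail of $\Lambda_N$ and $\tau_n(\CC)=1$.
\end{proof}

\subsection{Screening}
The Ginibre Poincar\'e inequality \cite{Suz}, \cite[Theorem~1.1]{Cha} states
that $\Var F\le(2N)^{-1}\E\sum_i|\nabla_{y_i}F|^2$ for real symmetric $F$ in the
Sobolev space of the law of $Y$. We apply it to the real and imaginary parts
of the smooth function
\[
 \mathcal R=I_N(z^k)+\sum_iy_i^k ,
\]
which has mean zero by rotation invariance.

By \eqref{eq:cov}, $\Cov(Z(z^k),Z(v)\mid Y)=\int v\,d\vartheta$ for a complex
measure with $|\vartheta|\le C\sum_{|n-M|\le k}\tau_n$. By \eqref{eq:top},
$\vartheta\to kz^k\omega$ weakly in probability. Differentiation of the weight
$|q_Y|^2$ gives
\[
 \partial_{y_i}\mathcal R=ky_i^{k-1}+\int\frac{d\vartheta(z)}{y_i-z},\qquad
 \bar\partial_{y_i}\mathcal R=\int\frac{d\vartheta(z)}{\bar y_i-\bar z}.
\]
If $\vartheta$ is replaced by $kz^k\omega$, both expressions vanish for
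$|y_i|<1$.

Split each Cauchy kernel into a bounded uniformly continuous part and a part
supported in $\{|y-z|\le s\}$. Keeping only the first part,
$N^{-1}\E\sum_i|\nabla_{y_i}\mathcal R|^2$ converges, by the circular law, to a
quantity bounded by
\[
 C\int_\DD\Bigl(\int_{|y-z|\le s}\frac{d\omega(z)}{|y-z|}\Bigr)^2dA(y).
\]
This tends to zero with $s$.

For the second part, fix $n$ with $|n-M|\le k$. The weighted submean inequality
bounds the density of $\tau_n$ at $z$ by $CN\tau_n(B(z,N^{-1/2}))$, up to the
negligible mass outside $\{|z|\le R\}$. Hence
\[
 \int_{|y-z|\le s}\frac{d\tau_n(z)}{|y-z|}
 \le C\sum_t\frac{\tau_n(B(y,t))}{t}+o(1),
\]
where $t$ is dyadic and $N^{-1/2}\le t\le4s$. For each such $t$,
\[
 \frac1N\sum_i\frac{\tau_n(B(y_i,t))^2}{t^2}\le V_t\sup_z\tau_n(B(z,t)),\qquad
 V_t=\sup_{|z|\le R}\frac{\#(Y\cap B(z,t))}{Nt^2}.
\]
The number of points of $Y$ in a disk of radius $2t$ is a sum of independent
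Bernoulli variables \cite{HKPV} with mean at most $4Nt^2$. A union bound gives
$\E V_t^2\le C\log^2(2/t)$. By Lemma~\ref{lem:deloc} and the Cauchy--Schwarz and
Minkowski inequalities, the second part contributes at most $Cs^c+o(1)$. Letting
$N\to\infty$ and then $s\to0$ gives $\E|\mathcal R|^2\to0$. This proves
\eqref{eq:screening} for $M\le M_0$.

\subsection{The conditional mean of an angular mode}
We first couple the old power sums with $\mu$. Take a joint subsequential limit
$(\mu',\cL_\infty)$ of $\mu_N$ and the statistics $\cL(f)$, for $f$ in a
countable dense family. By \eqref{eq:FH}, $\cL_\infty$ is Gaussian, and
$\sqrt2X(z)=\cL_\infty(\log|z-\cdot|^2)$ defines $X$ as a distribution. Let $\mu$
be its chaos measure. For $0\le g\in C_c(\DD)$, the case $j=1$ of \eqref{eq:FH}
and the Cameron--Martin formula give
\[
 \E[\mu'(g)e^{\cL_\infty(f)}]=\E[\mu(g)e^{\cL_\infty(f)}].
\]
The passage to the limit is allowed because $\mu_N(g)$ converges in law together
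with its mean, and $\E[\mu_N(g)e^{2\cL(f)}]$ is bounded. Thus
$\E[\mu'(g)\mid\cL_\infty]=\mu(g)$. Since $\mu'(g)$ and $\mu(g)$ have the same
law, the strict Jensen inequality gives $\mu'=\mu$.

Put $\sqrt j\,\eta_j=\cL_\infty(y^j)$. Splitting off the Green function from
$\log|z-y|^2$ leaves $\log|1-\bar zy|^2$, so
\begin{equation}\label{eq:h}
 \sqrt2\,\hh(z)=-2\re\sum_{j\ge1}\frac{\bar\eta_jz^j}{\sqrt j}.
\end{equation}
In the coupling of Section~\ref{sec:combine} we may therefore also assume that
$\sum_iy_i^j\to\sqrt j\,\eta_j$ for all $j$.

Let $u$ be $z^{-k}$ times a smooth radial cutoff that vanishes near $0$ and
equals one for $|z|\ge1/2$. Write
\[
 e^{ik\arg z}=\tfrac12z^k+\tfrac12\bar u+w .
\]
Then $w$ is bounded on $\{|z|\le R\}$, and $w=O(d^2)$ near the circle. By
\eqref{eq:count},
\[
 \int_{d\le\eps}|w|\,dI_N\le C\eps\log(\Lambda_N/\eps)+CM_0\delta^2 ,
\]
and $M_0\delta^2\to0$. Hence $I_N(w)\to I_m(w)$. By Lemma~\ref{lem:ward},
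\eqref{eq:gauge}, and \eqref{eq:h},
\[
 I_N(u)\to\cT_\mu(u)=\cT_m(u)-\sqrt2\int\hh\,\Delta u\,dA
 =\cT_m(u)-\sqrt k\,\bar\eta_k ,
\]
where we used $\int z^k\Delta u\,dA=-k$. Together with \eqref{eq:screening}, this
gives, in probability,
\begin{equation}\label{eq:mean}
 I_N(e^{ik\arg z})\to-\sqrt k\,\eta_k+\mathcal M(m),\qquad
 \mathcal M(m)=\tfrac12\overline{\cT_m(u)}+I_m(w).
\end{equation}

\begin{lemma}\label{lem:pv}
$I_m(\chi_\eps f_k)\to\mathcal M(m)$ almost surely and in $L^2$.
\end{lemma}

\begin{proof}
We first prove convergence. The M\"obius group of $\DD$ acts unitarily on the
centered square-integrable functions of $X_0$. Call this representation $\pi$.
The square root of the hyperbolic Laplacian embeds the first Wiener chaos
equivariantly in $L^2$ of hyperbolic area. By Fell's absorption principle,
$\pi$ is then contained in a multiple of the regular representation. By
\cite[Theorem~2]{CHH}, its matrix coefficients between unit eigenvectors of the
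rotation subgroup are bounded by the Harish-Chandra function $\Xi$. If
$1-|\Phi(0)|$ is comparable to $\eps$, then
$\Xi(\Phi)\le C\sqrt\eps\log(1/\eps)$.

For $g\in C_c(\DD)$ put $J(g)=I_m(g)-\E I_m(g)$. This belongs to $L^2$, because
\eqref{eq:count} and the tail of $\Lambda_N$ give exponential tails for $I_m$ on
compact sets. Take $g=(\chi_{\eps/2}-\chi_\eps)f_k$. Then $J(g)=I_m(g)$ is an
eigenvector of the rotations. A partition of unity in the angle writes $g$ as a
sum of $O(1/\eps)$ terms $g_j\circ\Phi_j^{-1}$, where $1-|\Phi_j(0)|$ is
comparable to $\eps$, the $g_j$ are supported in a fixed compact set, and
$\|g_j\|_{C^2}\le C\eps$. The $l$th angular Fourier component of $J(g_j)$ has norm
at most $C\eps/(1+l^2)$. Therefore
\[
 \|J(g)\|^2=\sum_j\langle\pi(\Phi_j)J(g_j),J(g)\rangle
 \le C\sqrt\eps\log(1/\eps)\,\|J(g)\| .
\]
The resulting bound on $\|J(g)\|$ is summable over dyadic $\eps$. Call the limit
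$\mathcal M'(m)$.

To identify it, let $\psi\in C_c^\infty(\DD)$ be real, and let $D_N(f)$ be the
change in $I_N(f)$ when $\mu_N$ is replaced by $e^\psi\mu_N$. Then $D_N(f)$ is
the integral over $0\le t\le1$ of $\Cov(Z(f),Z(\psi))$ for the measure
$e^{t\psi}\mu_N$. By \eqref{eq:top}, $D_N(z^k)\to0$. Since
$f_k=w+\frac12\bar u-\frac12z^k$, the limits preceding \eqref{eq:mean} give
$D_N(f_k)\to\mathcal M(e^\psi m)-\mathcal M(m)$. On the other hand,
Lemma~\ref{lem:var} gives $|D_N((1-\chi_\eps)f_k)|\le C\eps^{1/3}$ for large $N$.
So the same limit equals $\mathcal M'(e^\psi m)-\mathcal M'(m)$.

Thus $\mathcal M-\mathcal M'$ is a function of $X_0$ that is almost surely
invariant under each shift in a dense subspace of the Cameron--Martin space. By
the Gaussian zero-one law \cite[Section~2.5]{Bog}, it is constant. Rotations
multiply it by a nontrivial character, so the constant is zero.
\end{proof}

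\subsection{Large batches}\label{sec:large}
We return to the unrestricted measure $\mu_N$, and use norms in
$L^2(\lambda_N)$. Put $h_j=\|z^j\|^2$ and $R_j=1+jN^{-2/5}$. With probability
tending to one,
\[
 \max_i|y_i|\le1+N^{-0.45},\qquad\|q_Y\|^2\le N^2h_N,\qquad
 \sup_{|z|\ge R_1}|\log(q_Y(z)/z^N)|\le N^{0.26}.
\]
The first bound is a gamma tail estimate. The second follows from
$\E\|q_Y\|^2=(N+1)h_N$. For the third, expand the logarithm as
$-\sum_jj^{-1}z^{-j}\sum_iy_i^j$. The terms with $j>\sqrt N$ are negligible by
the first bound. The others have expected absolute sum $O(N^{1/4})$, since
$\E|\sum_iy_i^j|^2=\sum_{N-j\le l<N}h_{l+j}/h_l\le Cj$.

Let $M_0/2\le n\le N$, and let $P$ be the polynomial part of $z^{N+n}/q_Y$. Cauchy
integrals over the circles of radii $R_1$ and $R_3$ give
\[
 \bigl|P-\mathbf 1_{\{|z|>R_2\}}z^{N+n}/q_Y\bigr|\le Ne^{N^{0.26}}R_3^n .
\]
Since $h_{N+n}/h_N=\prod_{j\le n}(1+j/N)\ge e^{n^2/(4N)}$, it follows that
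\[
 \frac{\|q_YP-z^{N+n}\|^2}{h_{N+n}}
 \le\exp\Bigl(3N^{0.26}+6nN^{-2/5}-\frac{n^2}{4N}\Bigr)\le e^{-cN^{3/10}}.
\]
The difference $q_YP-z^{N+n}$ is orthogonal to $z^{N+n}$. So its norm does not
increase when $P$ is replaced by the monic orthogonal polynomial of degree $n$
for $\mu_N$. Hence $|\phi_n|^2\mu_N$ is within $Ce^{-cN^{3/10}}$ of a radial measure in
total variation.

If $M>M_0$, choose $M'\in[M_0/2,M_0]\setminus\mathcal E_N$. Radial measures
annihilate $z^k$ and $e^{ik\arg z}$, and the region $|z|>2$ contributes an
exponentially small amount. So the conditional means of these two statistics at
ranks $M$ and $M'$ differ by $o(1)$ in probability. This extends
\eqref{eq:screening} and \eqref{eq:mean} to all $M_0<M=o(N)$.

Finally, apply Theorem~\ref{thm:fluct} to real linear combinations of the real
and imaginary parts of $e^{ik\arg z}$. Their harmonic extensions to $\DD$ are the
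corresponding combinations of $z^k$. The centered modes therefore converge
conditionally to $\sqrt k\,\xi_k+\cB^\circ(f_k)$. Adding \eqref{eq:mean} and using
Lemma~\ref{lem:pv} gives \eqref{eq:angles}, with
$S_k=\cB^\circ(f_k)+\mathcal M(m)$. The $\eta_k$ are functions of $\hh$, while
the conditional law of $\cB$ depends only on $X_0$. This gives the asserted
independence. \qed

\section{Conclusion}\label{sec:conclusion}

Quenched and equilibrium growth agree at leading order and differ at order one.
The quenched batch leaves a point process inside the old droplet, directed by a
Liouville measure with $\gamma=\sqrt2$. When $\log\Delta Q$ is harmonic, its
averaged law is conformally invariant and its mean intensity is twice the
Bergman kernel. The same process enters the fluctuations of the boundary angles.

Theorem~\ref{thm:angles} has two restrictions that we have not removed. Its proof
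uses the rotation invariance and the Poincar\'e inequality of the Ginibre
ensemble, so the conditional mean for a non-circular droplet is not determined
here. The set $\mathcal E_N$ is needed only in Lemma~\ref{lem:deloc}. We expect
the theorem to hold for all $1\ll M\ll N$, and a proof of that lemma for every
degree would suffice.

\end{document}
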